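# CONFORMAL PREDICTION UNDER UNKNOWN BOUNDED COVARIATE DRIFT: NEAR-OPTIMAL FALSE COVERAGE PROPORTION GUARANTEES VIA DISCREPANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal Prediction (CP) turns a fitted model into prediction sets, and the False Coverage Proportion (FCP) is the fraction of these sets that miss their labels in a test batch. Finite-sample FCP guarantees under covariate shift are available when correct weights are supplied. We determine what it costs not to know the weights. Suppose that they lie in a known class $\mathcal W$ of functions with values in $[1/B,1]$ and may change at every test point, independently of the calibration sample. Consider $n$ calibration points, $m\le n$ test points, and rules that apply one score threshold to the whole batch. For every such class, the minimax deviation of the FCP from its nominal level, uniformly over levels, is

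$$m^{-1/2}+D_n(\mathcal W)/n$$

up to logarithmic factors and constants depending on $B$. Here $D_n$ is the combinatorial discrepancy of the class. No model is placed on the covariates or the response, and the upper bound comes with a data-driven finite-sample band. If the shift is constant over the batch, the log-weights lie in a convex class, and $m\asymp n$, the same formula holds with the discrepancy of the log-weights. Finally, we give a class on which weighted CP with weights computed from covariates alone has error at least of order $n^{-1/4}$, although the optimal order is $n^{-1/2}$ up to logarithms.

## 1 INTRODUCTION

Split Conformal Prediction uses the scores of held-out observations to decide how large a prediction set should be (Vovk et al., 2005). When sets are issued for a whole batch, the user experiences their realized error fraction, the *False Coverage Proportion*. For exchangeable data its law is known, and it can be bounded simultaneously over all nominal levels (Gazin et al., 2024; Blain et al., 2025; Song et al., 2026).

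Under covariate shift, the standard remedy is to weight the calibration scores by the likelihood ratio (Tibshirani et al., 2019). Gazin (2024) derived the limiting FCP process for weighted CP, and Anonymous (2027) proved finite-sample bounds. Those bounds center at the nominal level when the weights reproduce the test score distribution, which is assumed in their Assumption 5.2. They also require a single test distribution; drift, changepoints and temporal dependence are left open in their Appendix C.3.

In applications the weights are seldom known. One can estimate them and pay their $L_1$ error (Lei & Candès, 2021), or also estimate the conditional score distribution and pay a product of errors (Yang et al., 2024). Neither approach identifies the unavoidable loss. We ask how accurately the FCP can be controlled when all that is known is a class containing the weights.

**Contribution.** We answer this question, up to logarithmic factors, for weights bounded above and below, batches of size $m\le n$, and a common score threshold.

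1. In Section 3, we show that weights computed from covariates alone can be polynomially suboptimal.
2. In Section 4, we determine the optimal rate for every class when the test shift may drift within the class, independently of the calibration sample. We also determine it for a constant shift when the class is convex, or when its logarithm is convex and $m\asymp n$.
3. In Section 5, we construct a procedure with an explicit finite-sample band and use it to meet a prescribed FCP target.
4. In Section 6, we evaluate the rate for several classes.

Related work is discussed in Appendix A. The proofs are in Appendix B.

## 2 PRELIMINARIES

**Conformal Prediction and the FCP.** We condition on the training data, so the score $s(x,y)$ is a fixed real function. The calibration scores are $S_i=s(X_i,Y_i)$ for $i\in[n]$. The unobserved test scores are $T_j=s(X_{n+j},Y_{n+j})$ for $j\in[m]$.

A *threshold rule* computes $\hat t(\alpha)\in[-\infty,\infty]$, for $\alpha\in(0,1)$, from the calibration data, the test covariates and independent randomness. It reports the sets $\{y:s(X_{n+j},y)\le\hat t(\alpha)\}$. Thus

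$$\mathrm{FCP}(\alpha)=H(\hat t(\alpha)),\qquad H(t):=\frac1m\sum_{j=1}^m\mathbf 1\{T_j>t\}.$$

**Weighted Conformal Prediction.** Given nonnegative weights $v_1,\dots,v_n,v_\infty$ summing to one, weighted CP takes $\hat t(\alpha)$ to be the $(1-\alpha)$-quantile of $\sum_iv_i\delta_{S_i}+v_\infty\delta_\infty$. As in Gazin (2024) and Anonymous (2027), the test weight $v_\infty$ is shared by the batch.

**Unknown Covariate Drift.** Let $\mathcal W$ be a known nonempty class of functions on $\mathcal X$. We write $Pf$ for the integral of $f$ under $P$.

**Assumption 2.1.** *The pairs $(X_i,S_i)$, $i\in[n]$, are i.i.d. from a law $P$ whose score marginal has no atoms. There is a filtration $\mathcal A_0\subset\dots\subset\mathcal A_m$, independent of the calibration sample, such that $(X_{n+j},T_j)$ is $\mathcal A_j$-measurable and has conditional law*

$$\frac{w_j(x)}{Pw_j}\,P(dx,ds)$$

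*given $\mathcal A_{j-1}$, where $w_j\in\mathcal W$ is $\mathcal A_{j-1}$-measurable.*

**Assumption 2.2.** *Every $w\in\mathcal W$ takes values in $[1/B,1]$.*

**Discussion of Assumptions 2.1 and 2.2.** Neither $P$ nor any $w_j$ is known. The test covariate law may move gradually, jump at unknown times, or react to earlier test observations. It may not react to the calibration sample, and the law of the score given the covariate stays fixed. We call the shift *one-phase* when all $w_j$ equal one nonrandom element of $\mathcal W$.

**Minimax Slack.** Let $\Delta^{\rm drift}_{n,m}(\mathcal W)$ be the infimum of those $\Delta$ for which some threshold rule satisfies

$$\mathbb P\big(\forall\alpha\in(0,1),\ |\mathrm{FCP}(\alpha)-\alpha|\le\Delta\big)\ge0.9\tag{1}$$

for all distributions allowed by Assumption 2.1. Define $\Delta^{\rm one}_{n,m}(\mathcal W)$ in the same way over one-phase shifts. The upper side of (1) is uniform FCP control. The lower side excludes needlessly large sets.

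Throughout, $c$ and $C$ are positive universal constants unless stated otherwise. We make the usual assumption that suprema over function classes are measurable.

## 3 LIMITATIONS OF WEIGHTS LEARNED FROM COVARIATES

A likelihood ratio between covariate laws is normally estimated without looking at the scores. Domain classifiers and covariate balancing both work this way. This restriction alone can prevent optimal FCP control.

**Theorem 3.1 (Covariate-only weights).** *For every sufficiently large $n=m$, there is a finite class $\mathcal W$ satisfying Assumption 2.2 with $B=4$ such that*

$$\Delta^{\rm drift}_{n,n}(\mathcal W)\le Cn^{-1/2}\log^3n,$$

*and the following holds. If the weights of weighted CP depend only on the $2n$ covariates and independent randomness, then under some $P$ and some one-phase shift in $\mathcal W$,*

$$\mathbb P\big(|\mathrm{FCP}(1/2)-1/2|>n^{-1/4}/8\big)\ge1/3.$$

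The proof is in Appendix B.6.

## 4 MAIN THEORETICAL GUARANTEES

**Notation.** The *discrepancy* of a function class $\mathcal H$ at sample size $n$ is

$$D_n(\mathcal H):=\sup_{k\le n}\ \sup_{x_1,\dots,x_k}\ \min_{\sigma\in\{-1,1\}^k}\ \sup_{h\in\mathcal H}\Big|\sum_{i=1}^k\sigma_ih(x_i)\Big|.$$

It measures how well a set of points can be divided into two parts that look alike to every function in the class. Replacing the minimum over signs by an average gives the worst-case Rademacher complexity, which governs uniform convergence. The minimum can be much smaller. For bounded functions on $d\le n$ strata, the two have orders $d$ and $\sqrt{nd}$.

**Main Results.** Our first theorem applies to every class satisfying Assumption 2.2.

**Theorem 4.1 (Optimal FCP slack under unknown drift).** *Under Assumption 2.2, for $n\ge3$ and $1\le m\le n$,*

$$c\left(\frac1{\sqrt m}+\frac{D_n(\mathcal W)}{Bn\log^5n}\right)\le\Delta^{\rm one}_{n,m}(\operatorname{conv}\mathcal W)\le\Delta^{\rm drift}_{n,m}(\mathcal W)\le CB\left(\sqrt{\frac{\log n}{m}}+\frac{D_n(\mathcal W)\log^3n}{n}\right).$$

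The proof is in Appendix B.4. The term $m^{-1/2}$ is present even without shift. For fixed $B$, not knowing the weights therefore costs at most logarithmic factors exactly when $D_n(\mathcal W)$ is at most $n/\sqrt m$, up to logarithms. For a convex class, drift is no harder than a one-phase shift, to the same precision.

Many density-ratio models are convex on the logarithmic scale instead. Examples are bounded exponential tilts and norm-constrained kernel models. For such models, knowing that the shift is one-phase can improve the rate.

**Theorem 4.2 (Optimal FCP slack for a convex class of log-weights).** *Let $\mathcal F$ be a nonempty convex class with values in $[-\log B,0]$, and let $\mathcal W=\{e^f:f\in\mathcal F\}$. For $4\le m\le n$,*

$$c_B\left(\frac1{\sqrt m}+\frac{D_n(\mathcal F)}{n\log^5n}\right)\le\Delta^{\rm one}_{n,m}(\mathcal W)\le C_B\left(\sqrt{\frac{\log m}{m}}+\frac{D_m(\mathcal F)\log^6m}{m}\right),$$

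*where $c_B$ and $C_B$ depend only on $B$. The bounds match up to logarithmic factors when $m\asymp n$.*

The proof is in Appendix B.5.

## 5 PRACTICAL ESTIMATION AND THE INVERSE FCP PROBLEM

### 5.1 A Data-Driven FCP Band

For each threshold, we transfer the miscoverage indicators of one part of the calibration sample to a second set of covariates. The transferred values are chosen so that every $w\in\mathcal W$ gives nearly the same weighted average on both sets. A test covariate receives its value by being inserted into the second set. The weights themselves are never estimated.

**Algorithm 1.** Let $N=\lfloor n/3\rfloor$ and $U_l=X_{N+l}$ for $l\in[2N]$. Put $\mathcal T=\{S_1,\dots,S_N,-\infty,\infty\}$ and $\xi_t(s)=\mathbf 1\{s>t\}-\frac12$.

1. For $t\in\mathcal T$ and a list of covariates $u=(u_1,\dots,u_k)$, define
$$\rho_t(u):=\min_{h\in[-2,2]^k}\ \sup_{w\in\mathcal W}\left|\frac1N\sum_{i=1}^Nw(X_i)\xi_t(S_i)-\frac1k\sum_{l=1}^kw(u_l)h_l\right|.\tag{2}$$
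Let $h^t(u)$ be the minimizer of least Euclidean norm.
2. Compute
$$g_t(x):=\frac1N\sum_{k=N+1}^{2N}h^t_k(U_1,\dots,U_{k-1},x),\qquad\widehat H(t):=\frac12+\frac1m\sum_{j=1}^mg_t(X_{n+j}).$$
3. Return $\hat t(\alpha):=\min\{t\in\mathcal T:\widehat H(t)\le\alpha\}$, with $\min\emptyset=\infty$, and the imbalance
$$\hat\rho:=\max_{t\in\mathcal T}\ \max_{N<k\le2N}\rho_t(U_1,\dots,U_k).$$

The algorithm solves $O(n^2m)$ convex programs. Their objectives are evaluated by linear optimization over $\mathcal W$.

**Theorem 5.1 (Uniform-in-$\alpha$ FCP band).** *Suppose that Assumption 2.1 holds, $n\ge3$, $\mathcal W$ takes values in $[0,1]$, and $Pw_j\ge1/B$ for all $j$. For $\delta\in(0,1)$, let $\ell=\log(10(N+2)/\delta)$ and*

$$\widehat\Delta:=B\hat\rho+9B\sqrt{\frac{\ell}{2N}}+5\sqrt{\frac{\ell}{2m}}+\frac{2B}{N}.$$

*Then Algorithm 1 satisfies*

$$\mathbb P\big(\forall\alpha\in(0,1),\ |\mathrm{FCP}(\alpha)-\alpha|\le\widehat\Delta\big)\ge1-\delta.$$

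This band does not require knowledge of the discrepancy. The discrepancy bounds its width.

**Theorem 5.2 (Size of the imbalance).** *If $\mathcal W$ takes values in $[0,1]$ and the $n\ge3$ calibration pairs are i.i.d., then*

$$\mathbb E\hat\rho\le C\,(1+D_n(\mathcal W))\frac{\log^3n}{n}.$$

The proofs are in Appendices B.2 and B.3.

### 5.2 The Inverse FCP Problem

Given a target $\beta$, run Algorithm 1 at level $\beta-\widehat\Delta$. If this level is not positive, report the whole label space.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, with probability at least $1-\delta$, the resulting FCP lies in $[\beta-2\widehat\Delta,\beta]$ simultaneously for all $\beta\in(0,1)$.*

Indeed, Theorem 5.1 covers every positive level on one event. Otherwise $\beta\le\widehat\Delta$ and the FCP is zero.

## 6 EXAMPLES

**Table 1.** For $m=n$, the minimax slack is $n^{-1/2}$ plus the entry shown, up to logarithmic factors. The first three classes take values in $[1/2,1]$.

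| Weight class | Drift | One-phase |
|---|---|---|
| Arbitrary values on $d\le n$ strata | $d/n$ | $d/n$ |
| Total variation at most $V$ on $\mathbb R$, $1\le V\le n$ | $V/n$ | $V/n$ |
| Hölder ball of order $s$ on $[0,1]^k$, with $s<k$ fixed | $n^{-s/k}$ | $n^{-s/k}$ |
| Products $w(i,j)=a_ib_j$, $a,b\in[1/2,1]^d$, $d\le n\le d^2$ | $\sqrt{d/n}$ | $d/n$ |

**Strata.** For a bounded class in a $d$-dimensional linear space, take a vertex of the polytope $\{a\in[-1,1]^k:\sum_ia_iw(x_i)=0\text{ for all }w\}$. It has at most $d$ fractional coordinates, and rounding them gives $D_n\lesssim d$. For strata, one point per stratum gives the reverse bound.

**Bounded variation.** Alternating signs give $D_n\le V+1$. Free values at $\lfloor V\rfloor$ points give $D_n\gtrsim V$. Estimating such weights has error of order $(V/n)^{1/3}$, so the additional slack is the cube of the estimation error.

**Hölder weights.** We center the ball at $3/4$. Disjoint bumps give $D_n\gtrsim n^{1-s/k}$. The reverse bound, up to logarithms, follows from Lemma B.1 and the classical entropy bound $O(\min\{\epsilon^{-k/s},n\log(2/\epsilon)\})$.

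**Products.** The log-weights form a convex class of dimension at most $2d$, with discrepancy of order $d$. For the weights, random signs give $D_n\lesssim\sqrt{nd}$. Conversely, choose $\lfloor n/d\rfloor$ cells in each row. For any signing $\sigma$ of these cells, Khintchine's inequality gives sign vectors $u,v$ with $u^\top\sigma v\gtrsim\sqrt{nd}$. The matrix $uv^\top$ is a bounded linear combination of four weights, so $D_n\gtrsim\sqrt{nd}$. Drift can thus cost a polynomial factor for a nonconvex class.

## 7 CONCLUSION

For weights bounded above and below and $m\le n$, discrepancy determines, up to logarithms, how accurately a common threshold can control the FCP under unknown covariate drift. Attaining this accuracy can require weights that depend on the scores.

We do not determine the logarithmic factors, the dependence on $B$, or the rate for $m\gg n$. The one-phase problem also remains open for general nonconvex classes, and for convex classes of log-weights when $m\ll n$.

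---

## A BACKGROUND

**Related work on unknown shifts.** Pournaderi (2026) derives coverage limits for weighted CP with a ratio estimated in a parametric model. Gibbs et al. (2025) obtain marginal coverage over a finite-dimensional linear class of shifts, using covariate-dependent thresholds. Kim et al. (2022) transfer a predictor across shifts by making its residual nearly orthogonal to all candidate weights, which is also the purpose of (2). Coverage statements that hold for all shifts on one calibration event can cost $\sqrt{d/n}$ in dimension $d$ (Areces et al., 2024). Our event may depend on the realized shift. This is why its independence from the calibration sample matters.

**Comparison with semiparametric estimation.** The closest precedent for (2) is Wang & Shah (2024). They construct surrogate outcomes by matching moments between samples, under a sparse logistic propensity model. Hirshberg & Wager (2021) balance over a convex outcome class, and Gu et al. (2026) obtain bounds quadratic in the stochastic error of a general nuisance class. These general bounds rest on Rademacher-type complexities. To our knowledge, a characterization by discrepancy with a lower bound for each class is new, as is Theorem 4.2.

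Our lower bounds take the worst case over covariate laws. Additional conditions on the covariates can permit faster rates, as in Su et al. (2023).

**Borrowed techniques.** The use of a forward and a reverse martingale in Appendix B.2 follows Aden-Ali et al. (2023). Offset Rademacher processes are developed in Liang et al. (2015). The moment matching in Appendix B.4 follows Wu & Yang (2019), and Zeng et al. (2024) applied that method to treatment effects with discrete covariates.

## B THEORETICAL PROOFS

### B.1 Two Auxiliary Lemmas

For a nonempty bounded $K\subset\mathbb R^N$, let $K_I$ be its projection on the coordinates $I$. Let $\mathcal N(\epsilon,K)$ be the least number of closed $\ell_\infty$ balls of radius $\epsilon$ that cover it. Define

$$\Gamma(K):=\sup_{\epsilon>0}\epsilon\log\mathcal N(\epsilon,K),\qquad D(K):=\max_I\min_{\sigma\in\{-1,1\}^I}\sup_{v\in K_I}|\langle\sigma,v\rangle|,$$

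$$\Lambda(K):=\sup\{\epsilon|I|:K_I\text{ contains a translate of }[-\epsilon,\epsilon]^I\}.$$

The functional $\Gamma$ is monotone and homogeneous. Adding covers of radius $\epsilon/2$ gives

$$\Gamma(K+K')\le2\Gamma(K)+2\Gamma(K').\tag{3}$$

We write $\mathcal H|_x$ for the restriction of a class to a list of points, and $\operatorname{aco}\mathcal H$ for the convex hull of $\mathcal H\cup(-\mathcal H)$. Inside expectations, $\sigma$ is a vector of independent uniform signs.

**Lemma B.1.** *For nonempty convex $K\subset[-1,1]^N$,*

$$\Lambda(K)\le\min\Big\{D(K),\ \mathbb E\sup_{v\in K}|\langle\sigma,v\rangle|\Big\},$$

$$\Gamma(K)\le C(1+\Lambda(K))\log^2(2N),\qquad D(K)\le C(1+\Gamma(K))\log(2N).$$

*Proof.* If $K_I$ contains a cube of half-side $\epsilon$, then $\sup_{v\in K_I}|\langle\sigma,v\rangle|\ge\epsilon|I|$ for every signing. By Jensen's inequality, adding the other coordinates with random signs cannot decrease the expectation. This proves the first bound.

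A set $I$ is $\epsilon$-shattered if there is $r$ such that, for every signing $\sigma$, some $v^\sigma\in K_I$ has $\sigma_i(v^\sigma_i-r_i)\ge\epsilon$ for all $i\in I$. In that case $\max_\sigma\langle a,v^\sigma-r\rangle\ge\epsilon\|a\|_1$ for all $a$. By separation, the convex hull of the $v^\sigma$ contains $r+[-\epsilon,\epsilon]^I$. The largest size $d_\epsilon$ of a shattered set therefore satisfies $\epsilon d_\epsilon\le\Lambda(K)$.

The covering theorem of Alon et al. (1997) states that

$$\log\mathcal N(\epsilon,K)\le C(1+d_{\epsilon/4})\log^2(2N/\epsilon),\qquad0<\epsilon\le1.$$

We use it for $1/(2N)\le\epsilon\le1$. For smaller $\epsilon$ we use $\mathcal N\le(2/\epsilon)^N$, and for larger $\epsilon$ we have $\mathcal N=1$. This proves the second bound.

For the third, fix $v_0\in K$ and let $A$ be the closure of

$$[-1,1]v_0+K-K+[-1/N,1/N]^N.$$

This is a symmetric convex body containing $K$, and $\Gamma(A)\le C(1+\Gamma(K))$ by (3). Covering at radius $\Gamma(A)/|I|$ gives $\operatorname{vol}(A_I)^{1/|I|}\le2e\Gamma(A)/|I|$.

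Bourgain & Milman (1987) proved that a symmetric convex body $E\subset\mathbb R^k$ and its polar satisfy $(\operatorname{vol}E\cdot\operatorname{vol}E^\circ)^{1/k}\ge c/k$. Hence $\operatorname{vol}((A_I)^\circ)^{-1/|I|}\le C\Gamma(A)$. The tightness theorem for the volume lower bound of Dadush et al. (2018), applied to the standard basis and the norm with unit ball $A^\circ$, states that

$$D(A)\le C\log(2N)\max_{I\ne\emptyset}\operatorname{vol}(A^\circ\cap\mathbb R^I)^{-1/|I|}.$$

Since $A^\circ\cap\mathbb R^I=(A_I)^\circ$ and $D(K)\le D(A)$, the claim follows. □

**Lemma B.2.** *Let $\mathcal H$ take values in $[-1,1]$ and contain $0$. Let $p\in\{0,1\}$ and $\lambda\in(0,1]$. Suppose that $\phi(x,0)=0$ and*

$$|\phi(x,u)-\phi(x,v)|\le\max(|u|,|v|)^p|u-v|.$$

*Write $\phi_h(x)=\phi(x,h(x))$. For any $x_1,\dots,x_N$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big\{\Big|\sum_i\sigma_i\phi_h(x_i)\Big|-\lambda\sum_i|h(x_i)|^{2p+1}\Big\}\le\frac C\lambda(1+\Gamma(\mathcal H|_x))\log(2N).\tag{4}$$

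*If $P_N$ is the empirical law of an i.i.d. sample $X_{1:N}$ from $P$, then*

$$\mathbb E\sup_{h\in\mathcal H}\big\{|(P_N-P)\phi_h|-\lambda(P_N+P)|h|^{2p+1}\big\}\le\frac{C\log(2N)}{\lambda N}\big(1+\mathbb E\Gamma(\mathcal H|_{X_{1:N}})\big).\tag{5}$$

*Both suprema are nonnegative.*

*Proof.* Nonnegativity follows by taking $h=0$. Put $\Gamma=\Gamma(\mathcal H|_x)$, $h_i=h(x_i)$, $\epsilon_j=2^{-j}$ and $J=\lceil\log_2(2N)\rceil$.

Approximate $h$ by a center of a minimal $\epsilon_j$-cover. Move each coordinate of that center toward zero by $\epsilon_j$, stopping at zero, and call the result $h^j$. Then $h^j_i$ lies between $0$ and $h_i$, and $|h_i-h^j_i|\le2\epsilon_j$. We take $h^0=0$.

The increments $v^j_i=\phi(x_i,h^j_i)-\phi(x_i,h^{j-1}_i)$ satisfy $|v^j_i|\le|h_i|^p\min(|h_i|,4\epsilon_j)$. Summing two geometric series gives

$$\sum_{j=1}^J\frac{(v^j_i)^2}{\epsilon_j}\le16|h_i|^{2p+1}.$$

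Also $\sum_i|\phi(x_i,h_i)-\phi(x_i,h^J_i)|\le1$. With $s_j=\lambda/(8\epsilon_j)$, the expression in braces in (4) is thus at most

$$1+\sum_{j=1}^J\Big(|\langle\sigma,v^j\rangle|-\frac{s_j}2\|v^j\|_2^2\Big).$$

For a finite set $V$, the bound $\mathbb Ee^{s\langle\sigma,v\rangle}\le e^{s^2\|v\|_2^2/2}$ implies

$$\mathbb E\max_{v\in V}\Big(|\langle\sigma,v\rangle|-\frac s2\|v\|_2^2\Big)\le\frac{\log(2|V|)}s.$$

The vector $v^j$ takes at most $e^{2\Gamma/\epsilon_j}$ values. The left side of (4) is therefore at most $1+(16\Gamma J+8)/\lambda$.

For (5), replace both occurrences of $P$ by an independent empirical law $P'_N$, using Jensen's inequality. The subtracted term is invariant under exchanging $X_i$ and $X'_i$, so random signs may be inserted in the first term. Splitting the supremum between the two samples and applying (4) to each proves (5). □

By rescaling, both lemmas hold for other bounded ranges and Lipschitz factors, with constants depending on those bounds.

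### B.2 Proof of the Uniform FCP Band - Theorem 5.1

*Proof.* Let $\bar w=m^{-1}\sum_jw_j/Pw_j$. This function is independent of the calibration sample, with $0\le\bar w\le B$ and $P\bar w=1$. It is a nonnegative combination of elements of $\mathcal W$ whose coefficients sum to at most $B$. Define

$$M(t):=\frac12+\frac1N\sum_{i=1}^N\bar w(X_i)\xi_t(S_i),\qquad e_k:=\sqrt{\frac{\ell}{2k}}.$$

We use the Azuma–Hoeffding inequality in the following form. If $k$ adapted variables lie in an interval of length $R$, their average is within $Re_k$ of the average of their conditional means, except with probability $2e^{-\ell}$. Fix one of the $N+2$ thresholds $t$.

*Test sample.* Condition on the calibration sample. By Assumption 2.1, two applications give

$$\big|H(t)-\tfrac12-P(\bar w\xi_t)\big|\le e_m,\qquad\big|\widehat H(t)-\tfrac12-P(\bar wg_t)\big|\le4e_m.\tag{6}$$

*First calibration part.* Condition on $\mathcal A_m$, which fixes $\bar w$. If $t=S_i$, also condition on the $i$th pair and bound its contribution separately. A third application gives

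$$\big|M(t)-\tfrac12-P(\bar w\xi_t)\big|\le Be_N+B/N.\tag{7}$$

*Second calibration part.* Condition on $\mathcal A_m$ and the first $N$ pairs. For $N<k\le2N$, put

$$V_k:=\bar w(U_k)\,h^t_k(U_{1:k})\in[-2B,2B].$$

The means $\mathbb E[V_k\mid U_{1:k-1}]$ average to $P(\bar wg_t)$. A fourth application gives

$$\Big|\frac1N\sum_kV_k-P(\bar wg_t)\Big|\le4Be_N.\tag{8}$$

Now let $\mathcal E_k$ be generated by the multiset $\{U_1,\dots,U_k\}$ and by $U_{k+1},\dots,U_{2N}$. These $\sigma$-fields increase as $k$ decreases. The least-norm minimizer in (2) is unique, so permuting $u$ permutes $h^t(u)$ in the same way. Hence $V_k$ is $\mathcal E_{k-1}$-measurable, and exchangeability gives

$$\mathbb E[V_k\mid\mathcal E_k]=\frac1k\sum_{l=1}^k\bar w(U_l)\,h^t_l(U_{1:k}).$$

By (2), this is within $B\hat\rho$ of $M(t)-\frac12$. A fifth application, in reverse time, gives

$$\Big|\frac1N\sum_kV_k-M(t)+\frac12\Big|\le B\hat\rho+4Be_N.\tag{9}$$

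*Conclusion.* The total failure probability is at most $10(N+2)e^{-\ell}=\delta$. Outside that event, (6)–(9) give, for all $t\in\mathcal T$,

$$|H(t)-M(t)|\le\Delta_1:=e_m+Be_N+B/N,$$

$$|\widehat H(t)-M(t)|\le\Delta_2:=4e_m+8Be_N+B\hat\rho.$$

Write $\hat t=\hat t(\alpha)$. Either $\hat t=\infty$ and $H(\hat t)=0$, or $\widehat H(\hat t)\le\alpha$. In both cases $H(\hat t)\le\alpha+\Delta_1+\Delta_2$.

If $\hat t=-\infty$, then $H(\hat t)=1\ge\alpha$. Otherwise its predecessor $t^-$ in $\mathcal T$ has $\widehat H(t^-)>\alpha$. The scores are almost surely distinct, so $M(\hat t)\ge M(t^-)-B/N$. Therefore

$$H(\hat t)\ge\alpha-\Delta_1-\Delta_2-B/N=\alpha-\widehat\Delta.\qquad\square$$

### B.3 Proof of the Imbalance Bound - Theorem 5.2

*Proof.* Let $P_N$ and $P'_N$ be the empirical laws of the first $N$ pairs and of $U_{1:N}$. In (2), we may drop the absolute value if we take the supremum over $\operatorname{aco}\mathcal W$. For $N<k\le2N$, the minimax theorem then gives

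$$\rho_t(U_{1:k})=\sup_{g\in\operatorname{aco}\mathcal W}\Big\{P_N(g\xi_t)-\frac2k\sum_{l=1}^k|g(U_l)|\Big\}\le\sup_{g\in\operatorname{aco}\mathcal W}\Big\{\frac12P_N|g|-P'_N|g|\Big\}.$$

Let $Z$ and $Z'$ be the suprema in (5) for these two samples, with $\mathcal H=\operatorname{aco}\mathcal W$, $\phi(x,u)=|u|$, $p=0$ and $\lambda=1/6$. For every $g\in\mathcal H$,

$$P_N|g|\le\tfrac75P|g|+\tfrac65Z,\qquad P|g|\le\tfrac75P'_N|g|+\tfrac65Z'.$$

Since $(7/5)^2<2$, it follows that $\hat\rho\le Z+Z'$. Thus

$$\mathbb E\hat\rho\le\frac{C\log(2N)}N\Big(1+\mathbb E\Gamma\big((\operatorname{aco}\mathcal W)|_{X_{1:N}}\big)\Big).\tag{10}$$

Passing from $\mathcal W$ to $\operatorname{aco}\mathcal W$ does not change the discrepancy. Lemma B.1 therefore bounds $\Gamma$ in (10) by $C(1+D_n(\mathcal W))\log^2(2N)$. □

### B.4 Proof of the Optimal Slack under Drift - Theorem 4.1

We first show that a cube of weights forces a large slack.

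**Lemma B.3.** *Let a nonempty class $\mathcal V$ take values in $[1/B,1]$, and let $n\ge3$ and $m\le n$. Then $\Delta^{\rm one}_{n,m}(\mathcal V)\ge cm^{-1/2}$. If the restriction of $\mathcal V$ to $x_0,\dots,x_k$ contains $r+[-\epsilon,\epsilon]^{k+1}$, where $k<n$ and $\epsilon>0$, then also*

$$\Delta^{\rm one}_{n,m}(\mathcal V)\ge\frac{ck\epsilon}{Bn\log^2n}-\frac3{\sqrt m}.$$

*Proof.* Suppose that a rule satisfies (1).

*Test-sample noise.* Taking $\alpha=1/(2m)$ shows that $\Delta\ge1/(2m)$. Let $X$ be constant and the scores uniform. Given the threshold, $m\,\mathrm{FCP}(1/2)$ is binomial. Any binomial law with $m$ trials gives mass at most $Cm^{-1/2}$ to each integer in $[m/4,3m/4]$. If $\Delta\le1/4$, then

$$0.9\le C(2m\Delta+1)m^{-1/2}\le4C\sqrt m\,\Delta.$$

This proves the first claim.

*Two priors.* Put $L=\lceil\log_2(300n)\rceil$ and $a=k\epsilon/(16BnL^2)$. Suppose for contradiction that $\Delta<a/4-3m^{-1/2}$. Since $a\le1/32$, this forces $n\ge m>100$.

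Markov's polynomial inequality gives $|q'(0)|\le2L^2\sup_{[0,1]}|q|$ for every polynomial of degree at most $L$. The function $u$ is thus at uniform distance at least $1/(2L^2)$ from the span of $u^2,\dots,u^L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,1]$ such that $|\nu|$ is a probability measure and

$$\int u\,d\nu\ge\frac1{2L^2},\qquad\int u^j\,d\nu=0\quad(2\le j\le L).$$

Fix $\zeta\in\{-1,1\}$. Independently for $i\in[k]$, draw $u_i\sim|\nu|$ and an independent uniform sign $\sigma_i$. Set

$$p_i=\frac{u_i}{4Bn},\qquad w(x_i)=r_i+\epsilon\sigma_i,\qquad y_i=\zeta\sigma_i\frac{d\nu}{d|\nu|}(u_i)\in\{-1,1\}.$$

Also set $p_0=1$, $w(x_0)=r_0$ and $y_0=0$. Some $w\in\mathcal V$ has these values. Let $P(X=x_i)$ be proportional to $p_i$, and give the score at $x_i$ the density $1+y_i(2s-1)$ on $[0,1]$.

*The rule reveals $\zeta$.* Given these parameters, $H(1/2)$ has mean $1/2+\gamma/4$, where

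$$\gamma=\frac{\sum_ip_iw(x_i)y_i}{\sum_ip_iw(x_i)}.$$

The denominator lies in $(0,2]$. Under the prior, $\zeta$ times the numerator has mean at least $2a$ and standard deviation at most $n^{-1/2}/4$. Apply Chebyshev's inequality to the numerator and to $H(1/2)$, each with failure probability $0.1$. With probability at least $0.8$,

$$\zeta\big(H(1/2)-1/2\big)\ge a/4-3m^{-1/2}>\Delta.$$

Because $H$ is nonincreasing, (1) now implies that $\hat t(1/2)-1/2$ has sign $\zeta$ with probability at least $0.7$. The two mixture laws of the observed data are therefore at total variation distance at least $0.4$.

*The two laws are close.* Given the parameters, draw independent Poisson numbers of calibration and test points at each $x_i$, with means $2np_i$ and $2Bnp_iw(x_i)$. Reveal $y_i$ with each calibration point. Both total counts have mean at least $2n$, so both are at least $n$ except with probability $4/n$. On that event, random ordering and simulation of the calibration scores produce the original experiment.

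The counts at $x_0$ have the same law under both priors, and counts at different points are independent. At $x_i$ with $i\ge1$, we observe three counts with means

$$np_i(1+y_i),\qquad np_i(1-y_i),\qquad2Bnp_i(r_i+\epsilon\sigma_i).$$

Dropping the index $i$, write these as $ub_1,ub_2,ub_3$, where $b_1+b_2+b_3\le1$. Expand the probability of a count vector $z$ as

$$e^{-u(b_1+b_2+b_3)}\prod_{l=1}^3\frac{(ub_l)^{z_l}}{z_l!}=\sum_{j\ge0}u^jF_{j,z}(\sigma,y).$$

Comparison with the series of $e^{2u}$ gives $\sum_z|F_{j,z}|\le2^j/j!$.

Each $F_{j,z}$ is a linear combination of $1,\sigma,y,\sigma y$. Given $u$, both $\sigma$ and $y$ have mean zero under both priors. Only the $\sigma y$ term can distinguish the priors, and its contribution is proportional to $\int u^jd\nu$. This term is absent for $j\le1$, and the integral vanishes for $2\le j\le L$. The total variation distance at one point is thus at most

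$$\sum_{j>L}\frac{2^j}{j!}\le e^42^{-L-1}\le\frac1{10n}.$$

The distance in the original experiment is at most $0.1+8/n<0.4$, a contradiction. □

*Proof of Theorem 4.1.* For the last inequality, apply Theorem 5.1 with $\delta=0.05$, then Theorem 5.2 and Markov's inequality. The term $n^{-1}\log^3n$ is absorbed by $\sqrt{(\log n)/m}$.

For the middle inequality, let $w=\sum_l\lambda_lw^{(l)}\in\operatorname{conv}\mathcal W$. Draw the $w_j$ independently, taking $w^{(l)}$ with probability $\lambda_lPw^{(l)}/Pw$. This drift produces exactly the one-phase shift $w$.

For the first inequality, Lemma B.1 gives

$$D_n(\mathcal W)\le C\Big(1+\sup_x\Lambda\big((\operatorname{conv}\mathcal W)|_x\big)\Big)\log^3n,$$

where $x$ ranges over lists of at most $n$ points. Apply Lemma B.3 to cubes approaching this supremum, noting that $k\epsilon\ge(k+1)\epsilon-1$. We obtain

$$\Delta^{\rm one}_{n,m}(\operatorname{conv}\mathcal W)\ge\frac{cD_n(\mathcal W)}{Bn\log^5n}-\frac C{\sqrt m}.$$

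A suitable weighted average of this bound and the bound $cm^{-1/2}$ completes the proof. □

### B.5 Proof of the Optimal Slack for Convex Log-Weights - Theorem 4.2

*Proof.* In this proof, constants may depend on $B$.

*Lower bound.* If a restriction of $\mathcal F$ contains a cube of half-side $\epsilon$, the same restriction of $\mathcal W$ contains one of half-side $\epsilon/B$. Apply Lemma B.1 to $\mathcal F$ and Lemma B.3 to $\mathcal W$, as above.

For the upper bound, we first localize the log-weight in $L_3$. We then show that the nonlinear part of the exponential has small complexity on the localized class.

*Setup.* Let $Q$ be the test law, $\mathcal F'=\mathcal F+[0,\log B]$ and $\mathcal G=\mathcal F'-\mathcal F'$. Then $dQ/dP=e^{f_0}\le B$ for some $f_0\in\mathcal F'$, and $\mathcal G$ is symmetric and convex. Put

$$N=\lfloor m/4\rfloor,\qquad\tau=(1+D_m(\mathcal F))\frac{\log^3m}{m}.$$

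By Lemma B.1 and (3), $\Gamma(\mathcal G|_x)\le Cm\tau/\log m$ on any $N$ points. For $\mathcal H=\mathcal G$ and fixed $\lambda$, the right sides of (4) and (5) are therefore at most $CN\tau$ and $C\tau$.

*Localization.* Reserve $N$ calibration covariates and $N$ test covariates, with empirical laws $P_N$ and $Q_N$. Let $\psi(u)=u|u|$. Apply (5) with $p=1$, $\phi=|u|^3$ and $\lambda=1/3$ to both samples. By Markov's inequality, with probability at least $0.99$, all $g\in\mathcal G$ satisfy

$$P|g|^3\le2P_N|g|^3+C\tau,\qquad Q_N|g|^3\le2Q|g|^3+C\tau.\tag{11}$$

Since $Q\le BP$, this gives $(P_N+P+Q_N+Q)|g|^3\le9BP_N|g|^3+C\tau$.

Next apply (5) with $p=1$ and $\lambda=1/(36B^2)$, taking $\phi=\psi$ under $Q$ and $\phi(x,u)=e^{f_0(x)}\psi(u)$ under $P$. The two population means agree. Thus there is an event $E$ of probability at least $0.98$ on which (11) holds and $f=f_0$ satisfies

$$\big|Q_N\psi(g)-P_N(e^f\psi(g))\big|\le\frac{P_N|g|^3}{4B}+C_1\tau\quad\text{for all }g\in\mathcal G.\tag{12}$$

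Let $\widehat{\mathcal F}$ be the set of $f\in\mathcal F'$ satisfying (12). It is determined by the reserved covariates. On $E$, take $f\in\widehat{\mathcal F}$ and $g=f-f_0$. The mean value theorem, together with (12) for both $f$ and $f_0$, gives

$$\frac{P_N|g|^3}B\le P_N\big((e^f-e^{f_0})\psi(g)\big)\le\frac{P_N|g|^3}{2B}+2C_1\tau.$$

By (11), $g$ then belongs to the nonrandom class

$$\mathcal G_0:=\{g\in\mathcal F'-f_0:P|g|^3\le C_2\tau\}.$$

*The rule.* Run Algorithm 1 with the class $\widehat{\mathcal W}=\{e^f/B:f\in\widehat{\mathcal F}\}$ on $3N$ other calibration pairs and the other $m-N$ test covariates. If the class is empty, return infinite thresholds.

Put $w_0=e^{f_0}/B$, so that $Pw_0=1/B$. On $E$,

$$w_0\in\widehat{\mathcal W}\subset\mathcal W_0:=\{w_0e^g:g\in\mathcal G_0\},$$

and these classes take values in $[0,1]$. Theorem 5.1 thus applies on $E$, conditionally on the reserved covariates. The imbalance is monotone in the class, so it suffices to bound it for $\mathcal W_0$.

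*The imbalance.* Let $q(u)=e^u-1-u$ and $\mathcal R=\operatorname{aco}\{q(g):g\in\mathcal G_0\}$. Then

$$\operatorname{aco}\mathcal W_0\subset w_0\cdot([-1,1]+\mathcal G+\mathcal R).\tag{13}$$

On the relevant range, $|q'(u)|\le C|u|$. For an i.i.d. sample $X_{1:N}$ from $P$, Lemma B.1 and (4) with $p=1$ give

$$\mathbb E\Lambda(\mathcal R|_{X_{1:N}})\le\mathbb E\sup_{g\in\mathcal G_0}\Big|\sum_i\sigma_iq(g(X_i))\Big|\le CN\tau+\mathbb E\sup_{g\in\mathcal G_0}\sum_i|g(X_i)|^3\le CN\tau.$$

The last step uses (5) with $\phi=|u|^3$ and the definition of $\mathcal G_0$.

Lemma B.1 now gives $\mathbb E\Gamma(\mathcal R|_{X_{1:N}})\le CN\tau\log^2m$. Multiplication by $w_0\le1$ does not increase covering numbers. By (3) and (13), the same bound holds for $\operatorname{aco}\mathcal W_0$. Inequality (10) shows that the expected imbalance for $\mathcal W_0$ is at most $C\tau\log^3m$.

*Conclusion.* Use Markov's inequality and Theorem 5.1, each with failure probability $0.02$. On the $m-N$ unreserved test points, the slack is then at most

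$$C\big(\sqrt{(\log m)/m}+\tau\log^3m\big).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.98$, the empirical score distributions of those points and of the whole batch are uniformly within $Cm^{-1/2}$ of each other. The total failure probability is at most $0.08$. Absorbing $m^{-1}\log^6m$ into the first term proves the upper bound. □

### B.6 Proof of the Limitation of Covariate-Only Weights - Theorem 3.1

*Proof.* Let $\epsilon=n^{-1/4}$, $J=\lceil e^{2\sqrt n}\rceil$ and $\mathcal X=\{-1,1\}^J$. Let $\mathcal W$ consist of the functions $(1+\epsilon x^j)/2$ for $j\in[J]$, where $x^j$ is the $j$th coordinate. Random signs give

$$D_n(\mathcal W)\le\sqrt n+\epsilon\sqrt{2n\log(2J)}\le C\sqrt n,$$

so the first claim follows from Theorem 4.1.

Draw an index $I\in[J]$ and a sign $\zeta$ uniformly and independently. Let the calibration covariates be uniform on $\mathcal X$. Use the weight $(1+\epsilon x^I)/2$ and the conditional score density $1+\zeta x^I(2s-1)$ on $[0,1]$.

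Given $(I,\zeta)$, the variable $H(1/2)$ has mean $1/2+\zeta\epsilon/4$ and variance at most $1/n$. Outside an event of probability $o(1)$, the inequality $|\mathrm{FCP}(1/2)-1/2|\le\epsilon/8$ therefore implies that $\hat t(1/2)-1/2$ has sign $\zeta$. We show that the threshold carries asymptotically no information about $\zeta$.

The weighted median depends only on the scores and on the Boolean threshold function

$$\Psi(A)=\mathbf 1\Big\{\sum_{i\in A}v_i\ge\frac12\Big\},\qquad A\subset[n].$$

By the classical count of cells in a hyperplane arrangement, there are at most $2^{n^2+1}$ such functions. The entropy of $\Psi$ is thus at most $n^2$ nats for $n\ge2$.

Let $O$ collect the test covariates and the randomness of the rule, and put $\pi_j=\mathbb P(I=j\mid O)$. Let $L_j$ be the likelihood ratio of the test covariates under index $j$ relative to the uniform law, whose expectation we denote by $\mathbb E_0$. Then

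$$\mathbb E\max_j\pi_j=\frac{\mathbb E_0\max_jL_j}{J}\le\frac{\big(\sum_j\mathbb E_0L_j^2\big)^{1/2}}J=\sqrt{\frac{(1+\epsilon^2)^n}J}\le e^{-\sqrt n/2}.$$

The calibration columns $Z_j=(X^j_1,\dots,X^j_n)$ are independent uniform sign vectors, independent of $(I,O)$. Writing $\mathsf I$ for mutual information, their independence gives $\sum_j\mathsf I(Z_j;\Psi\mid O=o)\le n^2$. Hence

$$\mathsf I(Z_I;\Psi)\le\mathsf I(Z_I;\Psi\mid I,O)\le n^2\,\mathbb E\max_j\pi_j=o(1).$$

By Pinsker's inequality, the laws of $(\Psi,Z_I)$ and $(\Psi,-Z_I)$ are at total variation distance $o(1)$. Given the covariates, $I$ and $\zeta$, the law of the calibration scores depends only on $\zeta Z_I$. The two laws of $\hat t(1/2)$ are therefore also at distance $o(1)$.

It follows that the sign of $\hat t(1/2)-1/2$ equals $\zeta$ with probability at most $1/2+o(1)$. The error exceeds $\epsilon/8$ with probability at least $1/2-o(1)$ on average over $(I,\zeta)$, and hence for some fixed pair. All $o(1)$ terms are uniform over rules, which proves the theorem. □
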